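# How Many Rays Make a Star: Curved Decision Boundaries without the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rays a simplicial fan needs in order to support a starshaped polyhedral set that follows a curved decision boundary to accuracy $\varepsilon$. This number is the VC dimension of the resulting model. For convex quadrics in $\mathbb R^d$ it has order $\varepsilon^{-(d-1)/2}$. We show that for quadrics with equally many positive and negative curvatures, $O(d^6\varepsilon^{-2})$ rays suffice. For every signature we determine the exponent of $1/\varepsilon$ up to an additive constant. As a consequence, fans of polynomial size exist exactly when both signs make up a fixed proportion of the curvatures. For polynomials of higher degree, we bound the exponent from both sides in terms of the flats contained in the graph. For almost every polynomial of fixed odd degree, there is a ball on which the exponent is sublinear in the dimension.

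## 1 Introduction

We study the expressivity of polyhedral classifiers in high dimension. Brandenburg and Jochemko [4] introduced classification by starshaped polyhedral sets on a fixed simplicial fan. They proved that the VC dimension equals the number of rays and that maximum likelihood estimation is a convex problem. They left open how to choose a fan suited to a given task. The first question about this choice is how small a good fan can be.

Classical approximation theory suggests a discouraging answer. Approximating a smooth, positively curved convex body in $\mathbb R^d$ to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-(d-1)/2}$ vertices [5, 14]. The same exponent appears in the theory of optimal anisotropic meshes, which also covers nonconvex functions and hypersurfaces [9, 10].

Fejes Tóth [13, Section V.12] asserted that ruled surfaces can be approximated at a better rate. For surfaces in $\mathbb R^3$ this is false. Pottmann et al. [15] and Atariah, Rote and Wintraecken [1] show that a saddle changes only the constant; see also the recent work of Burlacu, Hager and Hildebrand [8].

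These results on saddles count simplices. A piecewise linear function, however, has one parameter per vertex, and in high dimension a triangulation can have exponentially more simplices than vertices. We show that saddles can exploit this difference fully. For example, $\langle \mathbf y,\mathbf y'\rangle$ can be approximated on the unit ball of $\mathbb R^k\times\mathbb R^k$, on a triangulation with $n$ vertices, with uniform error $O(k^3n^{-1/2})$. The classical rate is $n^{-1/k}$.

### 1.1 Our contributions

**Quadratic decision boundaries.** For a quadratic form of signature $(p,q)$ with $p\ge q$, the exponent of $1/\varepsilon$ lies between $\frac{p}{2q+2}$ and $\frac p{2q+2}+2$. Thus the classical exponent is essentially **divided by $q+1$**. When $p/(q+1)$ is bounded, the number of rays is **polynomial in the dimension and in $1/\varepsilon$**.

**Arbitrary data distributions.** We give a similar bound for the whole star $\{B\le1\}$ of an indefinite quadratic form $B$. It holds under any distribution, and a failure probability $\delta$ costs only a power of $\log(d/\delta)$.

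**Higher degree.** A suitably nondegenerate $k$-dimensional flat in the graph of a polynomial reduces the exponent on a nearby ball to $d/(k+1)$, plus a term independent of $d$. The absence of flats gives a lower bound of the same type.

The quadratic construction passes partial sums along a chain of three-dimensional fans. Building an approximation from low-dimensional pieces is an idea familiar from the extended formulations of Ben-Tal and Nemirovski [2] and from deep ReLU networks [16]. Those constructions do not control the number of vertices, and our lower bound shows that for definite forms no construction can. We also use staircase triangulations and Cayley polytopes [11]. For higher degree we use a curved version of de Bruijn's multigrid method [7], analyzed with oriented matroids [3].

### 1.2 Limitations

Our fans depend on the target, so the results concern expressivity. We give no procedure for selecting a fan from samples. The cones are very thin, and we have run no experiments. The exact exponents remain open, and we obtain no gain for functions of three variables. In higher degree, the upper bound holds on some ball, its constant depends on the polynomial, and the fan need not be complete.

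## 2 Description of the model

### 2.1 Fans and stars

We follow the notation of [4]. Let $\Delta$ be a simplicial fan in $\mathbb R^d$ with generators $\mathbf v_1,\dots,\mathbf v_n$. For $\mathbf a\in\mathbb R^n$, let $f^\Delta_{\mathbf a}$ be the function that is linear on each cone and has value $a_i$ at $\mathbf v_i$. If $\Delta$ is complete and $\mathbf a>0$, then
$$\operatorname{star}(\mathbf a)=\{\mathbf x: f^\Delta_{\mathbf a}(\mathbf x)\le1\}.$$
For fixed $\Delta$ these sets have VC dimension $n$ [4, Theorem 3.1].

Every finite polytopal complex can be triangulated without new vertices, and every fan of pointed cones without new rays [11]. We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. The letters $C,c$ denote positive absolute constants, and subscripts indicate dependence on parameters.

### 2.2 Approximation

Put $D=d-1$ and describe directions by points $(1,\mathbf y)$ with $\mathbf y\in\mathbb R^D$. A positive function $P$ on a closed ball $U\subset\mathbb R^D$ describes the piece of decision boundary $\{(1,\mathbf y)/P(\mathbf y):\mathbf y\in U\}$.

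**Definition 2.1.** Let $N(P,U,\varepsilon)$ be the least number of rays of a simplicial fan $\Delta$ that covers $\{1\}\times U$ and admits $\mathbf a\in\mathbb R^n$ with
$$|f^\Delta_{\mathbf a}(1,\mathbf y)-P(\mathbf y)|\le\varepsilon\qquad\text{for all }\mathbf y\in U.\tag{1}$$

A geometric simplicial complex in $\mathbb R^D$ that covers $U$ gives such a fan by coning. We call it a *triangulation covering $U$*. Its vertices may lie outside $U$.

We impose no positivity in Definition 2.1. In our triangulations the vertices and their values stay bounded as $\varepsilon\to0$, so adding a constant to $P$ makes all values positive.

## 3 Quadratic decision boundaries

### 3.1 Uniform approximation on a ball

Let $U$ be the unit ball of $\mathbb R^D$, and let
$$Q(\mathbf y)=y_1^2+\dots+y_p^2-y_{p+1}^2-\dots-y_{p+q}^2,\qquad p+q=D,\quad p\ge q.$$

**Theorem 3.1.** *Let $b=\lfloor p/(q+1)\rfloor$. For $0<\varepsilon\le1$,*
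$$c_D\,\varepsilon^{-p/(2q+2)}\ \le\ N(Q,U,\varepsilon)\ \le\ \left(CD^3/\varepsilon\right)^{2+b/2}.$$
*The upper bound is achieved by a complete simplicial fan, and also by a triangulation covering $U$.*

The following is an immediate consequence.

**Corollary 3.2.** *If $p=q$, then $N(Q,U,\varepsilon)\le CD^6\varepsilon^{-2}$. Over any family of signatures, $N(Q,U,\varepsilon)$ is bounded by one polynomial in $D$ and $1/\varepsilon$ if and only if $p/(q+1)$ is bounded.*

The rays come in $q+1$ groups, arranged along a path. A ray records at most $b$ coordinates of its own, one number shared with the previous group, and one shared with the next. The shared numbers are rescaled partial sums of the quadratic form, and they account for the factor $\varepsilon^{-2}$. Example A.1 lists the rays.

No such saving is possible for cones.

**Proposition 3.3.** *For every signature, a fan satisfying (1) with $P=Q$ has at least $c_D\varepsilon^{-D/2}$ full-dimensional cones.*

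### 3.2 The star of a quadratic form

We now consider all directions at once. Let $B(\mathbf x)=|\mathbf x_+|^2-|\mathbf x_-|^2$ on $\mathbb R^d=\mathbb R^p\times\mathbb R^q$, and put $r=\min(p,q)$. The set $\{B\le1\}$ is starshaped with gauge $\sqrt{B_+}$. Every nonsingular central quadric bounds a set of this form, after an affine change of coordinates.

**Theorem 3.4.** *Let $r\ge2$, let $0<\varepsilon,\delta\le\frac12$, and let $\mu$ be any Borel probability measure on $\mathbb R^d$. There are a complete simplicial fan $\Delta$ with*
$$n\le d\left(\frac{Cd\log^2(d/\delta)}{\varepsilon}\right)^{1+\lceil d/r\rceil/2}$$
*rays and a vector $\mathbf a>0$ such that, with $\mu$-probability at least $1-\delta$,*
$$\left|f^\Delta_{\mathbf a}(\mathbf x)^2-B(\mathbf x)_+\right|\le\varepsilon|\mathbf x|^2.\tag2$$
*Conversely, there is a measure $\mu$, depending only on $d$, for which this requires $n\ge c_d\,\varepsilon^{-(d-r-1)/(2r+2)}$, even for $\delta=\frac12$.*

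Suppose that the data lie in the ball of radius $R$ about the origin. Then $\operatorname{star}(\mathbf a)$ and $\{B\le1\}$ disagree with probability at most
$$\delta+\mu\{|B-1|\le\varepsilon R^2\}.$$
So if $r$ is proportional to $d$, a model of polynomial VC dimension matches the quadratic classifier up to inverse polynomial margin and exponentially small failure probability.

## 4 Decision boundaries of higher degree

The number $q$ in Theorem 3.1 is the largest dimension of a flat on which $Q$ is affine. Flats play a similar role for every polynomial $P$ on $\mathbb R^D$ of degree $m\ge2$.

**Theorem 4.1.** *Let $0\le k<D$, and suppose that $P$ is affine on no $(k+1)$-dimensional flat meeting $U$. Then, for $0<\varepsilon\le1$,*
$$N(P,U,\varepsilon)\ge c_{P,U}\,\varepsilon^{-\frac{D-k}{m(k+1)}}.$$
*The bound remains valid if (1) is required only on half of the volume of $U$.*

A converse needs a nondegeneracy condition, since a cylinder over a convex function contains flats but is no easier to approximate than its base.

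**Definition 4.2.** A flat $L\subset\mathbb R^D$ is *free* for $P$ if $P|_L$ is affine and the restrictions to $L$ of the partial derivatives of $P$, together with the constants, span all polynomials on $L$ of degree at most $m-1$.

**Theorem 4.3.** *If $P$ has a free flat of dimension $k\ge1$, then there is a ball $U$ such that, for $0<\varepsilon\le1$,*
$$N(P,U,\varepsilon)\le C_P\,\varepsilon^{-\frac D{k+1}-\binom{k+m-1}{k}}.$$
*The bound is achieved by linear interpolation on a triangulation covering $U$.*

Free flats occur for open sets of polynomials of every degree (Example A.2). In odd degree they are typical.

**Corollary 4.4.** *Let $m\ge3$ be odd and let $D$ be large in terms of $m$. For almost every polynomial $P$ of degree $m$, as $\varepsilon\to0$:*

1. *every ball $U$ satisfies $N(P,U,\varepsilon)=\Omega\big(\varepsilon^{-c_mD^{1-1/(m-1)}}\big)$;*
2. *some ball $U$ satisfies $N(P,U,\varepsilon)=O\big(\varepsilon^{-C_mD^{1-1/m}}\big)$.*

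For a generic cubic, the best local exponent therefore has order between $D^{1/2}$ and $D^{2/3}$.

## 5 Conclusion

The number of rays needed for a curved decision boundary depends on the flats it contains as well as on its dimension. For balanced quadrics the curse of dimensionality disappears, and for generic polynomials of odd degree it weakens locally. It remains open to find the exact exponents and to learn such fans from data. It is also open whether the local triangulations of Theorem 4.3 can be joined over a prescribed domain at the same cost.

## A Examples

**Example A.1 (Rays for a split form).** Consider $\sum_j u_jv_j$ on $\mathbb R^r\times\mathbb R^r$. Up to a small perturbation, the main generators in our construction are
$$V_j(\tau,\tau')=(\mathbf e_j,\ \tau\mathbf e_{j-1}-\tau'\mathbf e_{j+1}),\qquad \mathbf e_0=\mathbf e_{r+1}=0,$$
with $\tau,\tau'$ in a grid. Each is a null vector. Vectors from nonadjacent groups are orthogonal for the form, and $V_j(\tau,\tau')$ is orthogonal to $V_{j+1}(\tau',\tau'')$. Every sequence of $r-1$ grid values thus gives a totally isotropic $r$-space. A grid of size $\nu$ yields $\nu^{r-1}$ such spaces from at most $r\nu^2$ generators.

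**Example A.2 (Free flats).** Let $m_1,\dots,m_s$ be the monomials of degrees $1,\dots,m-1$ in $\ell\in\mathbb R^k$. The flat $\{\eta=0,\ \xi=0\}$ is free for
$$P(\ell,\eta,\xi)=\sum_i\eta_i\,m_i(\ell)+|\xi|^2,$$
whatever the dimension of $\xi$. The implicit function argument in Section B.5, with $P$ as an additional parameter, shows that nearby polynomials of degree $m$ also have a free $k$-flat.

## B Proofs

### B.1 Ladders and chains

Fix $h,\gamma\in(0,1]$ and put $M=4/\gamma^2$. For $\kappa\in(0,1]$ let
$$Z(\kappa)=\{\pm((1+\kappa)^l-1): l=0,\dots,l_0\},$$
where $l_0$ is least such that $\max Z(\kappa)\ge M$. This grid has at most $C\kappa^{-1}\log M$ elements. If $\tau$ lies between two consecutive elements, then they differ by at most $\kappa(1+|\tau|)$.

Let $\Gamma(\kappa)$ be the complete planar fan with generators $(0,\pm1)$ and $(\pm1,\tau)$ for $\tau\in Z(\kappa)$. Let $g$ be linear on the cones of $\Gamma(\sqrt h)$, with $g(\pm1,\tau)=\pm\tau^2$ and $g(0,\pm1)=0$. Interpolating $\tau^2$ on an interval of length $\lambda$ has error at most $\lambda^2/4$. Hence
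$$|\alpha g(\alpha,\xi)-\xi^2|\le h(\alpha^2+\xi^2)\qquad\text{if }|\xi|<M|\alpha|.\tag3$$

Write $Z(h)=\{\tau_0<\dots<\tau_\nu\}$ and put $\sigma_i=hi/\nu$ for $-\nu\le i\le\nu$. We define the *ladder* $\Lambda$, a fan in $\mathbb R^3$ with coordinates $(\alpha,\beta,w)$. Its generators are
$$(\pm1,0,\sigma_i),\qquad(0,\pm1,\tau_l),\qquad(0,0,\pm1).$$
To each quadrant of the $(\alpha,\beta)$-plane assign a lattice path of pairs $(i,l)$ from $(-\nu,0)$ to $(\nu,\nu)$:

- For $\beta\ge0$, go straight to $(0,0)$, then increase $i$ and $l$ alternately by one.
- For $\beta\le0$, increase $i$ and $l$ alternately by one up to $(0,\nu)$, then go straight.

Cut the region over the quadrant along the surfaces $w=|\alpha|\sigma_i+|\beta|\tau_l$, for $(i,l)$ on its path. Each step gives a simplicial cone, and there are two end cones containing $(0,0,\pm1)$. Every path visits all values of $i$ and of $l$. The four subdivisions therefore agree on $\alpha=0$ and on $\beta=0$, and $\Lambda$ is a complete simplicial fan.

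Define $T$ and $T^+$ to be linear on the cones of $\Lambda$, with
$$T(\pm1,0,\sigma_i)=\pm\tau_{|i|},\qquad T^+(\pm1,0,\sigma_i)=\tau_{\max(i,0)},$$
and with value zero on all other generators. Since $i$ is nondecreasing along each path, $T^+$ is nondecreasing in $w$.

**Lemma B.1.** *If $|w|+|\alpha|<M|\beta|$, then*
$$|\beta T(\alpha,\beta,w)-\alpha w|\le h\left(|\alpha w|+|\alpha\beta|+2\alpha^2\right).$$
*If in addition $\alpha,\beta>0$, then $T^+=T$ at this point.*

*Proof.* On the end cones and on the straight part of a path we have $|w|\ge M|\beta|-|\alpha|$. So the point lies in a cone of the alternating part. Using $\tau_{\nu-l}=-\tau_l$ when $\beta<0$, we get
$$w=|\alpha|\sigma+|\beta|\tau',\qquad T=\alpha\operatorname{sgn}(\beta)\,\tau'',$$
where $|\sigma|\le h$ and $\tau',\tau''$ lie in one interval $[\tau_l,\tau_{l+1}]$. Thus
$$|\beta T-\alpha w|\le|\alpha\beta|\,h(1+|\tau'|)+h\alpha^2.$$
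Now use $|\beta\tau'|\le|w|+|\alpha|$. For $\beta>0$ the alternating part has $i\ge0$, which gives the last claim. ∎

Consider points $z=(u,v,\xi)$ with $u,v\in\mathbb R^r$ and $\xi=(\xi_1,\dots,\xi_r)$, where $\xi_j\in\mathbb R^{b_j}$ and $b_j\le b$. The total dimension is $d'=2r+\sum b_j$. Put
$$B_0(z)=\sum_{j=1}^r\left(u_jv_j+|\xi_j|^2\right),$$
and define recursively
$$w_j=v_j+\sum_{i=1}^{b_j}g(u_j,\xi_{ji})+T(u_{j-1},u_j,w_{j-1}).\tag4$$
The last term is omitted for $j=1$.

**Proposition B.2.**

1. *There is a complete simplicial fan $\Sigma$ in $\mathbb R^{d'}$ with at most*
$$4r\,|Z(h)|^2\,|Z(\sqrt h)|^b+2d'$$
*rays, such that $z\mapsto(u_r,w_r)$ maps each cone linearly into a cone of $\Gamma(h)$. The set $\{w_r=0\}$ is a union of cones of $\Sigma$.*
2. *Suppose that $h\le1/(3d')$, that $z\ne0$, and that $|u_j|\ge\gamma|z|$ for all $j$. Then*
$$|u_rw_r-B_0(z)|\le3d'h|z|^2\qquad\text{and}\qquad|w_r|<M|u_r|.$$
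*Moreover, $z$ lies in a cone of $\Sigma$ whose generators all have $u$-part of the form $\operatorname{sgn}(u_j)\mathbf e_j$.*

*The same holds with $T^+$ in place of $T$ in (4), provided that $u>0$ in part 2.*

*Proof.* (1) We first work in the coordinates $(u,w,\xi)$. Take the common refinement of the pullbacks of

- $\Lambda$ under each projection to $(u_j,u_{j+1},w_j)$, for $j<r$;
- $\Gamma(h)$ under the projection to $(u_r,w_r)$;
- $\Gamma(\sqrt h)$ under each projection to $(u_j,\xi_{ji})$.

This is a complete fan of pointed cones. In a maximal cone, $u$ ranges over an orthant, and each other coordinate $\zeta$ ranges independently over an interval
$$\lambda_\zeta(u)\le\zeta\le\lambda'_\zeta(u).$$
The bounds are linear and satisfy $\lambda_\zeta\le\lambda'_\zeta$ on the whole orthant. One of them may be absent.

Take a point of this cone. Write each bounded coordinate as $\lambda_\zeta(u)+\theta_\zeta(\lambda'_\zeta-\lambda_\zeta)(u)$ with $\theta_\zeta\in[0,1]$. Write each unbounded coordinate as its bound plus an excess. With the $\theta_\zeta$ fixed and the excesses removed, these expressions are linear in $u$. So the cone is generated by corners of the fibers over the points $u=\pm\mathbf e_j$, together with a signed unit vector for each unbounded coordinate.

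At a corner over $\pm\mathbf e_j$, only $w_{j-1}$, $w_j$ and $\xi_j$ can be nonzero. They have at most $|Z(h)|$, $2|Z(h)|$ and $|Z(\sqrt h)|^b$ possible values, respectively. This gives the count. Triangulate the fan without new rays.

The system (4) is triangular, so it defines a bijection $(u,w,\xi)\mapsto(u,v,\xi)$. This map is linear on each cone. The images of the cones therefore form a complete simplicial fan $\Sigma$ with the same number of rays. The claim about $\{w_r=0\}$ holds because $0\in Z(h)$.

(2) Put $\rho=|z|$ and let $S_j$ be the $j$-th partial sum of $B_0(z)$, so that $|S_j|\le\rho^2$. We prove by induction that
$$|u_jw_j-S_j|\le h\rho^2\sum_{i\le j}(5+b_i).\tag5$$
The right side is at most $3d'h\rho^2\le\rho^2$. Hence (5) implies $|u_jw_j|\le2\rho^2$, and so
$$|w_j|+|u_j|\le3\rho/\gamma<M|u_i|\qquad\text{for all }i.\tag6$$
We also have $|\xi_{ji}|\le\rho<M|u_j|$.

Multiply (4) by $u_j$. By (3), replacing each $u_jg(u_j,\xi_{ji})$ by $\xi_{ji}^2$ costs at most $h\rho^2$. By Lemma B.1 and (6) for $j-1$, replacing $u_jT(u_{j-1},u_j,w_{j-1})$ by $u_{j-1}w_{j-1}$ costs at most $5h\rho^2$. This proves (5).

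The same inequalities show that all intervals defining a cone containing $(u,w,\xi)$ are bounded. This gives the statement on generators. ∎

### B.2 Proof of the upper bound in Theorem 3.1

Use Proposition B.2 with $T^+$, with $r=q+1$, and with $\sum b_j=p-q$. This is possible because $b=\lceil(p-q)/(q+1)\rceil$. Then $d'=D+2$. Put
$$\gamma=\frac1{10\sqrt r},\qquad h=\frac{\varepsilon}{100\,r d'}.$$

Let $\mathbf 1\in\mathbb R^r$ be the all-ones vector, and let $H=\{\sum v_j=0\}\subset\mathbb R^{d'}$. For $z=(u,v,\xi)\in H$ put $z(s)=(u,v-s\mathbf 1/r,\xi)$. Since $T^+$ is nondecreasing in its last argument, induction in (4) shows that $w_j(z(s))+s/r$ is nonincreasing in $s$. By continuity there is exactly one $s^*=s^*(z)$ with $w_r(z(s^*))=0$.

Projection along $(0,\mathbf 1,0)$ thus maps the subfan $\{w_r=0\}$ bijectively onto $H$. Its image is a complete simplicial fan $\Delta$ in $H$, and $s^*$ is linear on each cone. We have
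$$|Z(h)|\le CD^2\log(2D)/\varepsilon,\qquad|Z(\sqrt h)|\le CD\log(2D)/\sqrt\varepsilon.$$
So $\Delta$ has at most $(CD^3/\varepsilon)^{2+b/2}$ rays.

Identify $\mathbb R^q$ isometrically with $\mathbf 1^\perp$. Write $\mathbf y=(y_+,y_-,\xi)$ with $y_\pm\in\mathbf 1^\perp$, so that $Q=|y_+|^2-|y_-|^2+|\xi|^2$. Identify $\mathbb R^{D+1}$ linearly with $H$ by
$$(t,\mathbf y)\mapsto\Big(t\mathbf 1+\tfrac13(y_++y_-),\ 3(y_+-y_-),\ \xi\Big).$$
For $t=1$, $|\mathbf y|\le1$ and $|s|\le2$, we have
$$B_0(z(s))=Q(\mathbf y)-s,\qquad|z(s)|^2\le r+24\le25r,\qquad u_j>\tfrac12\ge\gamma|z(s)|.$$
Proposition B.2 gives $|u_rw_r-(Q(\mathbf y)-s)|\le\frac34\varepsilon$. Hence $w_r$ has opposite signs at $s=Q(\mathbf y)\pm\varepsilon$, and $|s^*-Q(\mathbf y)|<\varepsilon$. This proves (1).

Finally, $z(s^*)$ lies in a cone whose generators have $u$-part $\mathbf e_j$, and hence have $t=1/r>0$. Intersecting the projections of these cones with $\{t=1\}$ gives a triangulation covering $U$. ∎

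### B.3 Proof of the upper bound in Theorem 3.4

For $j\le r$, let $u_j$ and $v_j$ be the sum and the difference of the $j$-th coordinates of $\mathbf x_+$ and $\mathbf x_-$. Split the remaining $d-2r$ coordinates into blocks $\xi_j$ of size at most $b=\lceil d/r\rceil-2$. With a suitable sign for $v$, we have $B(\mathbf x)=sB_0(z)$ for a fixed $s\in\{\pm1\}$, and $|z|^2\le2|\mathbf x|^2$. Apply Proposition B.2 with $T$ and $h=\varepsilon/(16d)$.

Let $\varphi$ be linear on the cones of $\Gamma(h)$, with $\varphi(\pm1,\tau)=\sqrt{(\pm s\tau)_+}$ and $\varphi(0,\pm1)=0$. Suppose $|w|<M|\alpha|$. Then $\varphi(\alpha,w)^2/\alpha^2$ and $(s\alpha w)_+/\alpha^2$ both lie between the values of $(\operatorname{sgn}(\alpha)s\tau)_+$ at the two grid points enclosing $w/|\alpha|$. Therefore
$$|\varphi(\alpha,w)^2-(s\alpha w)_+|\le h(\alpha^2+|\alpha w|).$$
The function $f=\varphi(u_r,w_r)$ is nonnegative and linear on the cones of $\Sigma$. Wherever all $|u_j|\ge\gamma|z|$, it satisfies
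$$|f^2-B_+|\le(3d+3)h|z|^2\le\tfrac12\varepsilon|\mathbf x|^2.$$
Raising its values on the generators by a sufficiently small amount gives $\mathbf a>0$ satisfying (2) on this set.

It remains to make the exceptional set small. Apply a Haar random element of $O(p)\times O(q)$ before choosing coordinates. This preserves $B$ and the norm.

Fix $\mathbf x\ne0$. One of $\mathbf x_\pm$ has norm at least $|\mathbf x|/\sqrt2$, and we condition on the rotation of the other. The event $|u_j|<\gamma|z|$ then confines one coordinate of a uniform unit vector, in a space of dimension between $2$ and $d$, to an interval of length at most $4\gamma$. This has probability at most $C\sqrt{d\gamma}$.

Take $\gamma=c\delta^2/d^3$. By a union bound and Fubini's theorem, some rotation has an exceptional set of $\mu$-measure at most $\delta$. Since $\log M\le C\log(d/\delta)$, Proposition B.2 gives the stated number of rays. ∎

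### B.4 Proof of Theorem 4.1 and of the other lower bounds

For a full-dimensional cone $\sigma\in\Delta$, call $\sigma_U=\{\mathbf y\in U:(1,\mathbf y)\in\sigma\}$ a *cell* if it has positive volume.

**Lemma B.3.** *Suppose that $\Delta$ has $n$ rays, and that the cells containing no $(k+1)$-dimensional disc of radius $\rho$ cover a quarter of the volume of $U$. Then $n^{k+1}\ge c_U\rho^{-(D-k)}$.*

*Proof.* We may assume that $\rho$ is small. By John's theorem, such a cell $\sigma_U$ contains an ellipsoid whose $D$-fold dilate about its center contains $\sigma_U$. The $D-k$ shortest semiaxes are shorter than $\rho$. Let $E$ be their span. Every slice of $\sigma_U$ parallel to $E$ has diameter at most $2D\rho$.

Let $\mathbf y\in\sigma_U$ have distance more than $2D\rho$ from $\partial U$. By convexity, the whole slice $\sigma\cap(\{1\}\times(\mathbf y+E))$ lies over $U$. It is cut out of $\sigma$ by $k+1$ affine equations. By Carathéodory's theorem for cones, it meets a face of $\sigma$ with at most $k+1$ generators.

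There are at most $n^{k+1}$ such nonzero faces in $\Delta$, and each meets $\{1\}\times\mathbb R^D$ in dimension at most $k$. Their $2D\rho$-neighborhoods in $U$ each have volume $O(\rho^{D-k})$. Together they cover at least an eighth of $U$. ∎

We use the following case of the Remez inequality of Brudnyi and Ganzburg [6]. If a polynomial of degree at most $m$ has absolute value at most $\varepsilon$ on a quarter of the volume of a convex body in $\mathbb R^D$, then it has absolute value at most $C_{D,m}\varepsilon$ on the whole body.

*Proof of Theorem 4.1.* Suppose that (1) holds on half of $U$. The cells in which it holds on at least a quarter of the volume then cover a quarter of $U$. By the Remez inequality, $P$ is within $O(\varepsilon)$ of an affine function on each of them.

Restrict $P$ to a $(k+1)$-flat through a point of $U$, and expand it at that point in orthonormal coordinates. By hypothesis and compactness, some coefficient of degree between $2$ and $m$ has absolute value at least $c_{P,U}$. On a disc of radius $\rho\le1$ about that point, $P$ therefore has distance $\Omega(\rho^m)$ from every affine function. Lemma B.3 applies with $\rho=O(\varepsilon^{1/m})$. ∎

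*Lower bound in Theorem 3.1.* Every subspace of dimension $q+1$ contains a vector with $Q>0$. Apply Theorem 4.1 with $m=2$ and $k=q$. ∎

*Lower bound in Theorem 3.4.* Let $\mu$ be uniform on $\{1\}\times U$, where $U$ is the ball of radius $\frac12$ about the origin. There $B>0$. As above, a quarter of $U$ is covered by cells on which $|\lambda^2-B|=O(\varepsilon)$, where $\lambda$ is the linear form giving $f^\Delta_{\mathbf a}$ on the cone.

Suppose that such a cell contains an $(r+1)$-disc of radius $\rho$. Then the quadratic form $\lambda^2-B$ has norm $O(\varepsilon/\rho^2)$ on the $(r+2)$-dimensional linear span of that disc in $\mathbb R^d$. The kernel of $\lambda$ in this span has dimension at least $r+1$. It therefore meets a definite coordinate subspace of dimension $d-r$ in a unit vector, at which $|\lambda^2-B|=1$. Hence $\rho=O(\sqrt\varepsilon)$, and Lemma B.3 applies with $k=r$. ∎

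*Proof of Proposition 3.3.* This is the standard volume argument. Applying (1) to two points of a cell and to their midpoint gives $|Q(\mathbf y-\mathbf y')|\le8\varepsilon$. So for any simplex in the cell, the Gram matrix of its edges with respect to $Q$ has entries $O(\varepsilon)$. The simplex therefore has volume $O(\varepsilon^{D/2})$. A convex body has at most $D^D$ times the volume of its largest inscribed simplex. ∎

### B.5 Proof of Theorem 4.3

**Step 1: a family of simplices on which $P$ is affine.** Translate so that the free flat $L$ is a linear subspace. Let $\mathcal P_s$ denote the polynomials on $L$ of degree at most $s$. The map $\mathbf w\mapsto\partial_{\mathbf w}P|_L$ from $\mathbb R^D$ to $\mathcal P_{m-1}/\mathcal P_0$ is onto and vanishes on $L$. Write $\mathbb R^D=L\oplus X\oplus Y$, where $L\oplus X$ is its kernel. Split $X=X_0\oplus\dots\oplus X_k$ as evenly as possible. Then
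$$\dim X_j+\dim Y\le\omega:=\frac D{k+1}+\binom{k+m-1}k.$$

For an affine map $\sigma:L\to X$, a vector $\eta\in Y$ and a linear map $A:L\to Y$, consider the class of
$$\ell\mapsto P(\ell+\sigma(\ell)+\eta+A\ell)$$
in $\mathcal P_m/\mathcal P_1$. It vanishes at $(\sigma,\eta,A)=0$. Its derivative in $A$ there is onto, because the image contains each product of a linear form with $\partial_{\mathbf w}P|_L$ for $\mathbf w\in Y$. The implicit function theorem gives a smooth map $A(\sigma,\eta)$, defined near $0$, for which the class vanishes.

Fix affinely independent $\ell_0,\dots,\ell_k\in L$ and a small $\delta>0$. For $\xi=\sum\xi_j\in X$, let $\sigma_\xi$ be the affine map with $\sigma_\xi(\delta\ell_j)=\delta\xi_j$. The linear map $\xi\mapsto\sigma_\xi$ is bounded uniformly in $\delta\le1$. For $t=(\xi,\eta)$ in a small open ball $W\subset X\oplus Y$, independent of $\delta$, put
$$\eta_j(t)=\eta+\delta A(\sigma_\xi,\eta)\ell_j.$$
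Then $P$ is affine on the simplex with vertices $\delta\ell_j+\delta\xi_j+\eta_j(t)$. We rescale $L\oplus X$ in the domain of $P$, so that these vertices become
$$V_j(t)=\ell_j+\xi_j+\eta_j(t).$$

Choose bases of the $X_j$ and of $Y$. Let $F=(F_i)_{i\in I}$ list the coordinates of $(\xi_j,\eta_j(t))$ for $j=0,\dots,k$, and let $j(i)$ be the group of coordinate $i$. Let $\mathbf n_i^0\in X\oplus Y$ be the corresponding basis vector. Then
$$V_j(t)=\ell_j+\sum_{j(i)=j}F_i(t)\,\mathbf n_i^0.$$
As $\delta\to0$, the Jacobian $F'(t)$ converges uniformly to the full-rank matrix $J_0$ with rows $\mathbf n^0_i$.

**Step 2: fixing the signs.** The *pattern* of a matrix is the list of signs, in $\{-,0,+\}$, of its maximal minors. There are finitely many patterns. So every matrix close enough to $J_0$ has a pattern that occurs arbitrarily close to $J_0$.

Fix $\delta$ so small that this applies to all $F'(t)$ and that they have full rank. We also require that
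$$\Psi(u,t)=\sum_j u_jV_j(t),\qquad u\text{ in the standard }k\text{-simplex},$$
is a local diffeomorphism when $u$ is the barycenter. This holds for small $\delta$, since it holds in the limit $\eta_j(t)=\eta$.

Shrink $W$, possibly moving its center, so that the pattern of $F'$ is constant. This can be done one minor at a time: either it vanishes on the current open set, or we pass to an open subset where it has one sign.

The pattern determines the signed circuits of the rows. These are the minimal dependent sets $K\subset I$, together with the signs $s_i$ of their dependences. For each of them, $(F_i)_{i\in K}$ has constant rank $|K|-1$. By the constant rank theorem, its image locally lies in a smooth hypersurface $\{G_K=0\}$. The normal of this hypersurface is a dependence among the rows. After shrinking $W$ again, we may assume that $s_i\partial_iG_K>0$ for all $i\in K$, on a box containing the image. The mean value theorem gives, for $t,t'\in W$:
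$$\text{if }s_i(F_i(t)-F_i(t'))\ge0\text{ for all }i\in K,\text{ then }F_i(t)=F_i(t')\text{ for all }i\in K.\tag7$$

Choose a closed ball $U'$ on which $\Psi$ has a continuous inverse with $t\in W$. Let $U$ be the concentric ball of half the radius. All choices so far are independent of $\varepsilon$.

**Step 3: rounding.** Let $h>0$ be small. For a real number $x$, let $R_i(x)$ be the convex hull of the points of $\theta_i+h\mathbb Z$ nearest to $x$. It is a single point except at a discrete set of *jumps*, where it is a grid interval.

The image of $(F_i)_{i\in K}$ has measure zero for each circuit $K$. We can therefore choose the offsets $\theta_i$ so that, for every circuit $K$ and every $t\in W$, some $F_i(t)$ with $i\in K$ is not a jump.

For $t\in W$ define the polytope
$$\Pi(t)=\Big\{\big(u,(u_{j(i)}x_i)_{i\in I}\big):\ u\ge0,\ \textstyle\sum_j u_j=1,\ x_i\in R_i(F_i(t))\Big\}.$$
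It is a join of faces of $k+1$ cubical grids, each of dimension at most $\omega$. These polytopes and their faces thus form a finite polytopal complex with $O(h^{-\omega})$ vertices.

By Step 2, there are vectors $\mathbf n_i$ within distance $h$ of $\mathbf n_i^0$ whose matrix has the same pattern as $F'$. Define the linear map
$$\Phi(u,z)=\sum_j u_j\ell_j+\sum_i z_i\mathbf n_i.$$

**Step 4: $\Phi$ is injective on the complex.** Suppose that $(u,z)\in\Pi(t)$ and $(u',z')\in\Pi(t')$ have the same image. The $L$-component gives $u=u'$. So $z-z'$ is a dependence among the $\mathbf n_i$.

Every nonzero dependence conforms in sign to a signed circuit [3]. If $z\ne z'$, there is thus a circuit $K$ with $s_i(z_i-z_i')>0$ for all $i\in K$. Writing $z_i=u_{j(i)}x_i$ and $z'_i=u_{j(i)}x'_i$, we get $s_i(x_i-x_i')>0$. Rounding is monotone, so $s_i(F_i(t)-F_i(t'))\ge0$ on $K$.

By (7), $F_i(t)=F_i(t')$ on $K$. As $x_i\ne x'_i$, all these values are jumps. This contradicts the choice of offsets. Hence the polytopes $\Phi(\Pi(t))$ and their faces form a polytopal complex in $\mathbb R^D$.

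**Step 5: the image covers $U$.** Fix $\mathbf y\in U$ and let $S=U'\cap(\mathbf y+(X\oplus Y))$. Each $\mathbf y'\in S$ equals $\Psi(u,t(\mathbf y'))$, where $u$ is fixed and $t$ is continuous. Let $\Theta(\mathbf y')$ be the image under $\Phi$ of the fiber of $\Pi(t(\mathbf y'))$ over $u$.

The set $\Theta(\mathbf y')$ is nonempty, compact and convex. It lies in $\mathbf y+(X\oplus Y)$, within distance $O(h)$ of $\mathbf y'$. The map $\Theta$ has closed graph. For small $h$, the set-valued map
$$\mathbf y'\mapsto\mathbf y'+\mathbf y-\Theta(\mathbf y')$$
therefore sends $S$ into itself. Kakutani's theorem gives a fixed point $\mathbf y'$, and then $\mathbf y\in\Theta(\mathbf y')$.

**Step 6: the error.** A point of $\Phi(\Pi(t))$ with weights $u$ is within $O(h)$ of $\Psi(u,t)$. The value $P(\Psi(u,t))$ is affine in $u$, and $u$ is an affine function of the point. Since $P$ is locally Lipschitz, it is within $O(h)$ of an affine function on each cell.

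Triangulate without new vertices and interpolate $P$. The error is $O(h)$ and there are $O(h^{-\omega})$ vertices. Take $h$ to be a small multiple of $\varepsilon$. ∎

### B.6 Proof of Corollary 4.4

(1) The $j$-flats in $\mathbb R^D$ form a manifold of dimension $(j+1)(D-j)$. Being affine on a given one imposes $\binom{j+m}m-(j+1)$ independent linear conditions on $P$. The second number exceeds the first for some $j\le C_mD^{1/(m-1)}\le D/2$. Almost every $P$ is then affine on no $j$-flat. Apply Theorem 4.1 with $k=j-1$.

(2) Let $k$ be largest with $k+\binom{k+m}m\le D$. Then $k\ge c_mD^{1/m}$.

The homogenization of $P$ vanishes on some $(k+1)$-dimensional subspace of $\mathbb R^{D+1}$. This is a real form of Birch's theorem [12], and we recall the argument. Restriction to an orthonormal $(k+1)$-frame defines an odd map from the Stiefel manifold to $\mathbb R^{\binom{k+m}m}$. That manifold is $(D-k-1)$-connected, so it receives an odd map from $S^{D-k}$. The Borsuk–Ulam theorem gives a zero.

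Let $\mathcal I$ be the set of pairs consisting of a polynomial of degree at most $m$ and such a subspace. It is a vector bundle over the Grassmannian. Call a pair *bad* if the subspace lies at infinity or the corresponding $k$-flat is not free.

By Example A.2, each $k$-flat is free for some polynomial vanishing on it. Failure of freeness is an algebraic condition on the polynomial. So the bad pairs form a semialgebraic set of dimension smaller than $\dim\mathcal I$.

By Sard's theorem, the fiber of $\mathcal I$ over almost every $P$ is a manifold of the expected dimension, and we have shown that it is nonempty. For almost every $P$, its bad part has smaller dimension. Hence almost every $P$ has a free $k$-flat. Theorem 4.3 now gives the exponent
$$\frac D{k+1}+\frac m{k+m}\binom{k+m}m\ \le\ \frac{(m+1)D}{k+1}\ \le\ C_mD^{1-1/m}.\qquad∎$$
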